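\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dual}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\fr}{frac}
\DeclareMathOperator{\supp}{supp}

\title{Sharp pointwise convergence rates for multi-bang regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-bang regularization is a convex Tikhonov method for recovering a function with finitely many known values. Its reconstructions are known to converge almost everywhere along subsequences, without a rate. We prove pointwise rates for the whole sequence, for finitely smoothing operators and without source or active set conditions. When the noise dominates the bias, a given rate holds for all data if and only if an explicit series converges. Otherwise, suitable data violate it at almost every point away from the interfaces. For inverse source problems for elliptic equations, the local $L^1$ error at the intermediate values is linear in the noise level, whatever the interfaces are. We also obtain the minimax $L^1$ rate for parameters of bounded variation. Examples show why the restrictions in these results are needed.
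\end{abstract}

\section{Introduction}\label{sec:intro}

We study linear inverse problems $Ku=y^\dag$ in which the unknown function $u^\dag$ describes a body made of $d$ known materials. Thus $u^\dag$ belongs to
\[
U:=\{u\in L^2(\Omega): u(x)\in\{u_1,\dots,u_d\}\text{ almost everywhere}\}
\]
for given numbers $u_1<\dots<u_d$. From data with $\norm{y^\delta-y^\dag}_Y\le\delta$, \emph{multi-bang regularization} computes the solution $u_\alpha^\delta$ of
\begin{equation}\label{eq:tikh}
\min_{u\in L^2(\Omega)}\ \frac12\norm{Ku-y^\delta}_Y^2+\alpha\calG(u),\qquad \calG(u):=\int_\Omega g(u(x))\,dx,
\end{equation}
where $g$ is convex and piecewise affine with kinks at the $u_i$. One wants to know which material occupies a given point. We therefore ask when, and how fast, $u_\alpha^\delta(x)$ approaches $u^\dag(x)$.

The penalty is due to Clason and Kunisch \cite{CK14,CK16}, and its regularizing properties were established by Clason and Do \cite{CD}; see also \cite{Do}. The main theorem of \cite[\S\,4]{CD} concerns sequences with $\alpha_k\to0$ and $\delta_k^2/\alpha_k\to0$. It asserts that a subsequence of reconstructions with weak limit $u^\dag\in U$ converges almost everywhere. The proof passes from convergence of integrals to convergence of integrands, which requires a further subsequence; Example~\ref{ex:poisson} shows that this extraction is necessary. Rates are obtained in \cite{CD} only in the Bregman distance and under a source condition. Whether strong or pointwise rates hold, possibly under an active set condition, is left there as an open question.

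Our goal is to determine the pointwise behavior of the whole sequence. Let $K$ be finitely smoothing, let $\Omega_i$ be the largest open set on which $u^\dag=u_i$ almost everywhere, and put
\begin{equation}\label{eq:eps}
\eps_i(\alpha,\delta):=\begin{cases}\delta^2/\alpha&\text{if }1<i<d,\\ \delta&\text{if }i\in\{1,d\}.\end{cases}
\end{equation}
Our main result, Theorem~\ref{thm:main}, applies to parameter choices for which the noise dominates the bias. For small positive numbers $\lambda_k$, it states that
\[
|u_{\alpha_k}^{\delta_k}-u^\dag|=o(\lambda_k)\ \text{ a.e.\ in $\Omega_i$ for all data}
\quad\Longleftrightarrow\quad
\sum_k\frac{\eps_i(\alpha_k,\delta_k)}{\lambda_k}<\infty .
\]
Constant $\lambda_k$ gives the exact condition for pointwise convergence: at intermediate values, $\delta_k^2/\alpha_k$ has to be summable. If $K$ solves an elliptic equation and $1<i<d$, the only restriction on the parameter choice is $\alpha_k=O(\delta_k)$ for sufficiency and $\alpha_k=o(\delta_k)$ for necessity. In this case, the rule $\alpha=c\delta$ yields a local $L^1$ error of order $\delta$ without any source condition. Along geometric noise levels, the same rate holds pointwise up to a logarithmic factor.

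\bigskip

We briefly discuss related work. Bregman rates for convex penalties go back to \cite{BO}. Strong rates under box constraints were derived from source and active set conditions in \cite{WW,vD}. For the multi-bang penalty, Clason, Do, and P\"orner \cite{CDP} use an active set condition to prove $L^1$ growth, and from it Moreau--Yosida and discretization error estimates for fixed $\alpha$. Supports and level sets have been studied under source or nondegeneracy conditions for sparsity penalties \cite{LST,DP} and for total variation \cite{IMS,HW,DDP}. Our global estimates use the established technique of approximate source conditions \cite{Hof}; compare \cite{HKM,WSH}. The local estimates are in the spirit of interior finite element estimates \cite{NS}, and the lower bound uses a localized form of the Br{\o}ndsted--Rockafellar argument \cite{BR}. We know of no earlier pointwise rates, local rates, or necessary conditions for pointwise convergence for \eqref{eq:tikh}.

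\bigskip

Section~\ref{sec:penalty} collects the properties of the penalty, and Section~\ref{sec:reg} treats stability and global rates. Local upper bounds are proved in Section~\ref{sec:local}, and minimizers attaining them are constructed in Section~\ref{sec:structure}. The two are combined into the main result in Section~\ref{sec:pointwise}. Section~\ref{sec:examples} contains the examples.

\section{Multi-bang penalty}\label{sec:penalty}

Throughout, $\Omega\subset\R^n$ is a bounded domain, $d\ge2$, and all spaces are real. We write
\[
\mu:=\min_{1\le i<d}(u_{i+1}-u_i),\qquad L:=u_d-u_1,\qquad m_i:=\tfrac12(u_i+u_{i+1})\quad(1\le i<d),
\]
and $m_0:=-\infty$, $m_d:=\infty$. The integrand $g$ is the piecewise affine interpolant of $v\mapsto v^2/2$ at $u_1,\dots,u_d$, extended by $\infty$ outside $[u_1,u_d]$. Hence
\begin{equation}\label{eq:dg}
\partial g(u_i)=[m_{i-1},m_i]\cap\R,\qquad \partial g(v)=\{m_i\}\quad\text{for }u_i<v<u_{i+1}.
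\end{equation}
The conjugate $g^*(q)=\max_i(u_iq-u_i^2/2)$ is finite, with slopes in $[u_1,u_d]$. Recall that $g(v)+g^*(q)\ge vq$, and that equality is equivalent to each of $q\in\partial g(v)$ and $v\in\partial g^*(q)$. Subdifferentials of the associated integral functionals on $L^2(\Omega)$ are computed pointwise. We refer to \cite{ET} for these facts and the other rules of convex analysis used below.

The basic observation is that $u_i$ lies in the interior of $\partial g(u_i)$.

\begin{lemma}\label{lem:g}
Let $q\in\partial g(v)$ and $1\le i\le d$. Then
\begin{equation}\label{eq:growth}
\frac\mu2|v-u_i|\le g(v)-g(u_i)-u_i(v-u_i)\le(q-u_i)(v-u_i).
\end{equation}
If $1<i<d$, then also
\begin{equation}\label{eq:qbound}
|q-u_i|\le L+\mu^{-1}(q-u_i)(v-u_i).
\end{equation}
\end{lemma}
\begin{proof}
The first inequality in \eqref{eq:growth} follows from $u_i\pm\mu/2\in\partial g(u_i)$, and the second from $q\in\partial g(v)$. If $1<i<d$ and $|q-u_i|>L$, then $q\notin[m_{i-1},m_i]$. By \eqref{eq:dg}, this forces $|v-u_i|\ge\mu$. Since $(q-u_i)(v-u_i)\ge0$, we obtain \eqref{eq:qbound}.
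\end{proof}

\section{Multi-bang regularization}\label{sec:reg}

Let $Y$ be a Hilbert space, let $K:L^2(\Omega)\to Y$ be linear, bounded, and injective, and let $y^\dag=Ku^\dag$ with $u^\dag\in U$. Then \eqref{eq:tikh} has a unique minimizer \cite[\S\,3]{CD}. Constants $C$ may change from line to line, but never depend on $\alpha$, $\delta$, or $y^\delta$.

We call $(u,w)\in L^2(\Omega)\times Y$ an \emph{optimal pair} if $K^*w\in\partial\calG(u)$. By the optimality condition for \eqref{eq:tikh}, this holds if and only if $u$ is the minimizer for the data $Ku+\alpha w$. In particular, with
\[
w_\alpha^\delta:=\alpha^{-1}(y^\delta-Ku_\alpha^\delta),\qquad q_\alpha^\delta:=K^*w_\alpha^\delta,
\]
the pair $(u_\alpha^\delta,w_\alpha^\delta)$ is optimal. The superscript $0$ refers to exact data, and
\[
r(\alpha):=\norm{Ku_\alpha^0-y^\dag}_Y=\alpha\norm{w_\alpha^0}_Y.
\]
The following estimate is standard.

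\begin{proposition}[Stability]\label{prop:stab}
We have $\norm{K(u_\alpha^\delta-u_\alpha^0)}_Y^2+\alpha^2\norm{w_\alpha^\delta-w_\alpha^0}_Y^2\le\delta^2$.
\end{proposition}
\begin{proof}
The vectors $K(u_\alpha^\delta-u_\alpha^0)$ and $\alpha(w_\alpha^\delta-w_\alpha^0)$ add up to $y^\delta-y^\dag$. Their inner product is nonnegative because $\partial\calG$ is monotone.
\end{proof}

The source condition used in \cite{CD} is
\begin{equation}\label{eq:source}
K^*w^\dag\in\partial\calG(u^\dag)\quad\text{for some }w^\dag\in Y.
\end{equation}
It implies $r(\alpha)\le\alpha\norm{w^\dag}_Y$, by Proposition~\ref{prop:stab} for the data $y^\dag+\alpha w^\dag$. It is also restrictive. Suppose that in some ball, $u^\dag$ takes values below and above $u_j$ but not $u_j$ itself. Then $K^*w^\dag$ would have to jump over $(m_{j-1},m_j)$, which is impossible if $K^*$ maps into $H^1_{\mathrm{loc}}(\Omega)$. We do not assume \eqref{eq:source}, and work instead with
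\[
b(\alpha):=\inf_{w\in Y}\Big(\alpha\norm{w}_Y^2+L\norm{u^\dag-K^*w}_{L^1(\Omega)}\Big).
\]
Since $K^*$ has dense range, $b(\alpha)\to0$ as $\alpha\to0$.

\begin{proposition}[Strong convergence]\label{prop:strong}
We have
\[
\frac\mu2\norm{u_\alpha^\delta-u^\dag}_{L^1(\Omega)}+\frac1{2\alpha}\norm{Ku_\alpha^\delta-y^\dag}_Y^2\le\frac{\delta^2}{\alpha}+b(\alpha).
\]
In particular, $r(\alpha)^2\le2\alpha b(\alpha)$.
\end{proposition}
\begin{proof}
Let $e:=u_\alpha^\delta-u^\dag$ and $w\in Y$. By \eqref{eq:growth} and $|e|\le L$,
\begin{align*}
\frac\mu2\norm{e}_{L^1}&\le\int_\Omega(q_\alpha^\delta-u^\dag)e\,dx
=\frac1\alpha\dual{y^\delta-y^\dag-\alpha w-Ke,Ke}_Y+\int_\Omega(K^*w-u^\dag)e\,dx\\
&\le\frac{(\delta+\alpha\norm{w}_Y)^2}{2\alpha}-\frac{\norm{Ke}_Y^2}{2\alpha}+L\norm{u^\dag-K^*w}_{L^1}.
\end{align*}
Now use $(s+t)^2\le2s^2+2t^2$ and take the infimum over $w$.
\end{proof}

For rates we have to quantify the ill-posedness. Let $\norm{\cdot}_s$ denote the norm of $H^s(\R^n)$, where functions on $\Omega$ are extended by zero. We say that $K$ is \emph{smoothing of order} $a>0$ if the following hold.
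\begin{enumerate}[label=(A\arabic*)]
\item Every $\zeta\in H^a(\R^n)$ with compact support in $\Omega$ equals $K^*w$ for some $w$ with $\norm{w}_Y\le C\norm{\zeta}_a$.
\item For every $\phi\in C_c^\infty(\Omega)$ there is a $C_\phi$ with $\norm{\phi K^*w}_a\le C_\phi\norm{w}_Y$ for all $w\in Y$.
\end{enumerate}
We assume this from now until the end of Section~\ref{sec:pointwise}. The element $w$ of minimal norm in (A1) depends linearly on $\zeta$ and is denoted by $S\zeta$. By duality, (A1) and (A2) give, respectively,
\begin{equation}\label{eq:dual}
\norm{\phi f}_{-a}\le C_\phi\norm{Kf}_Y,\qquad \norm{K(\phi f)}_Y\le C_\phi\norm{f}_{-a}\qquad(f\in L^2(\Omega)).
\end{equation}
Both conditions hold if $\norm{Kf}_Y$ is equivalent to $\norm{f}_{-a}$. An example is the Radon transform, with $a=(n-1)/2$ \cite[\S\,II.5]{Nat}.

A second class is given by inverse source problems. We call $K$ an \emph{elliptic solution operator} if $Y=L^2(\Omega)$ and there is an elliptic differential operator $A$ of order $a\in\N$ with coefficients in $C^\infty(\overline\Omega)$ such that
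\[
AKf=f\quad(f\in L^2(\Omega)),\qquad KA\zeta=\zeta\quad(\zeta\in C_c^\infty(\Omega)).
\]
The boundary conditions play no role. For the formal adjoint $A'$, transposition and density give
\begin{equation}\label{eq:adjoint}
K^*A'\zeta=\zeta,\qquad A'K^*w=w
\end{equation}
for all $\zeta$ as in (A1) and all $w\in Y$. The first identity yields (A1). The second yields (A2) by interior elliptic regularity \cite[Ch.~6]{Fol}, that is, $\norm{\phi z}_a\le C_\phi(\norm{A'z}_{L^2(\Omega)}+\norm{z}_{L^2(\Omega)})$.

Besides a priori rules, we consider the discrepancy principle in the form used in \cite{CD}: for a fixed $\tau>1$, the parameter is assumed to satisfy
\begin{equation}\label{eq:morozov}
\delta<\norm{Ku_\alpha^\delta-y^\delta}_Y\le\tau\delta.
\end{equation}

\begin{proposition}[Convergence rate, global]\label{prop:bv}
Let $a>1/2$, let $\Omega$ be a Lipschitz domain, and let $u^\dag\in U\cap BV(\Omega)$. Then $b(\alpha)\le C\alpha^{1/(2a)}$. If $\delta\le1$ and either $\alpha=c\delta^{4a/(2a+1)}$ or \eqref{eq:morozov} holds, then
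\[
\norm{u_\alpha^\delta-u^\dag}_{L^1(\Omega)}\le C\delta^{2/(2a+1)},
\]
uniformly for $u^\dag$ in bounded subsets of $BV(\Omega)$. On the intersection of $U$ with a sufficiently large ball of $BV(\Omega)$, no reconstruction method has a better worst-case rate.
\end{proposition}
\begin{proof}
For $0<h\le1$, multiply $u^\dag$ by a cutoff function with Lipschitz constant $1/h$ that vanishes within distance $2h$ of $\partial\Omega$ and equals one beyond distance $3h$. This boundary layer has measure at most $Ch$, so the product $f$ is bounded in $BV(\R^n)\cap L^\infty(\R^n)$ uniformly in $h$. Hence $\norm{f(\cdot+t)-f}_{L^2}^2\le C|t|$, and Plancherel's theorem, averaged over $|t|\le1/R$, gives $\int_{|\xi|\ge R}|\hat f|^2\,d\xi\le C/R$. The standard mollification $\zeta_h\in C_c^\infty(\Omega)$ of $f$ at scale $h$ therefore satisfies
\[
\norm{u^\dag-\zeta_h}_{L^1}\le Ch,\qquad
\norm{\zeta_h}_a^2\le C+C\sum_{j\ge0}\frac{2^{(2a-1)j}}{(1+2^jh)^{2a}}\le Ch^{1-2a}.
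\]
Taking $w=S\zeta_h$ with $h=\alpha^{1/(2a)}$, or $w=0$ if $\alpha>1$, bounds $b(\alpha)$. The a priori rate follows from Proposition~\ref{prop:strong}. Under \eqref{eq:morozov}, comparison with $u^\dag$ in \eqref{eq:tikh} shows that $\calG(u_\alpha^\delta)\le\calG(u^\dag)$. For $e:=u_\alpha^\delta-u^\dag$, \eqref{eq:growth} then gives
\[
\frac\mu2\norm{e}_{L^1}\le-\int_\Omega u^\dag e\,dx\le(\tau+1)\delta\norm{S\zeta_h}_Y+L\norm{u^\dag-\zeta_h}_{L^1}\le C(\delta h^{1/2-a}+h),
\]
and we take $h=\delta^{2/(2a+1)}$.

For optimality we use the Prouhet--Thue--Morse functions $P_0:=\one_{[0,1)}$, $P_{j+1}:=P_j-P_j(\cdot-2^j)$. They take values in $\{0,\pm1\}$ and satisfy $|\hat P_j(\xi)|\le C_j|\xi|^j$. Assume that $0\in\Omega$, fix an integer $j\ge a$ and a small cube $Q\subset\R^{n-1}$ around $0$, and set
\[
f_h(x):=(u_2-u_1)P_j(x_1/h)\one_Q(x_2,\dots,x_n).
\]
For small $h$, the functions $u_1+\max\{\pm f_h,0\}$ lie in $U$, are bounded in $BV(\Omega)$, and have $L^1$ distance proportional to $h$. By \eqref{eq:dual},
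\[
\norm{Kf_h}_Y^2\le C\int_\R|h\hat P_j(h\xi)|^2|\xi|^{-2a}\,d\xi\le Ch^{2a+1}.
\]
So the two functions cannot be distinguished at noise level $\delta=Ch^{a+1/2}$.
\end{proof}

\section{Local convergence rates}\label{sec:local}

Away from the interfaces, the error can be much smaller than the global bound suggests. Recall that $\Omega_i$ is the largest open subset of $\Omega$ on which $u^\dag=u_i$ almost everywhere. These sets cover almost all of $\Omega$ whenever $u^\dag$ is locally constant outside a closed null set. We measure the bias on $\Omega_i$ by
\begin{equation}\label{eq:rho}
\rho_i(\alpha):=\begin{cases}\alpha&\text{if $K$ is an elliptic solution operator and }1<i<d,\\ \alpha+r(\alpha)&\text{otherwise.}\end{cases}
\end{equation}
The next lemma underlies both the upper and the lower bounds. Its main content is that in the first case of \eqref{eq:rho}, the interfaces do not affect the order of the error inside $\Omega_i$.

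\begin{lemma}\label{lem:local}
For every $\phi\in C_c^\infty(\Omega_i)$ there is a $C$ such that for all $\alpha>0$ and $\delta\ge0$,
\[
\norm{\phi(u_\alpha^\delta-u_i)}_{-a}+\alpha\norm{\phi(q_\alpha^\delta-u_i)}_a\le C(\delta+\rho_i(\alpha)).
\]
\end{lemma}
\begin{proof}
By Proposition~\ref{prop:stab}, (A2), and \eqref{eq:dual}, it suffices to treat $\delta=0$. Write $e:=u_\alpha^0-u^\dag$, $w:=w_\alpha^0$, $q:=K^*w$, and $z:=q-u_i$. Since $Ke=-\alpha w$ has norm $r(\alpha)$, the bound $C(\alpha+r(\alpha))$ follows from (A2) and \eqref{eq:dual}.

Now let $K$ be an elliptic solution operator and $1<i<d$. By \eqref{eq:adjoint},
\begin{equation}\label{eq:pde}
\alpha\int_\Omega A'q\,A'\zeta\,dx+\int_\Omega e\,\zeta\,dx=0
\end{equation}
for all $\zeta\in H^a(\R^n)$ with compact support in $\Omega$. We claim that $z$ is bounded in $H^a_{\mathrm{loc}}(\Omega_i)$ uniformly in $\alpha$. This bounds the second term in the lemma. Testing \eqref{eq:pde} with $\phi\zeta$ for $\zeta\in H^a(\R^n)$ then gives $\norm{\phi e}_{-a}\le C\alpha$, which bounds the first. We prove the claim in three steps.

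\emph{Step 1: a bound in $L^1$.} The function $(q-u^\dag)e$ is nonnegative by \eqref{eq:growth}, and
\[
\int_\Omega(q-u^\dag)e\,dx=-\alpha\norm{w}_Y^2-\int_\Omega u^\dag e\,dx\le L\norm{u^\dag}_{L^1(\Omega)}.
\]
Hence \eqref{eq:qbound} yields $\norm{z}_{L^1(\Omega_i)}\le C$.

\emph{Step 2: a Caccioppoli inequality.} Consider concentric balls $B_s$ of radius $s$ with $B_{2R}\Subset\Omega_i$, and set
\[
F(s):=1+\norm{z}_{H^a(B_s)},\qquad F_-(s):=1+\norm{z}_{H^{a-1}(B_s)}.
\]
Both are finite by (A2). For $R\le s<t\le2R$, choose $\chi\in C_c^\infty(B_t)$ with $\chi=1$ on $B_s$ and $|\nabla^j\chi|\le C(t-s)^{-j}$ for $0\le j\le a$. By the Leibniz rule, the remainders $h_l:=A'(\chi^lz)-\chi^lA'q$ for $l=1,2$ are supported in $B_t$ and satisfy
\[
\norm{h_l}_{L^2}\le C(t-s)^{-a}F_-(t).
\]
We insert $\zeta=\chi^2z$ into \eqref{eq:pde}. As $ez\ge0$ on $\Omega_i$, the first integral is nonpositive, so that
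\[
\norm{\chi A'q}_{L^2}^2\le\norm{A'q}_{L^2(B_t)}\norm{h_2}_{L^2}\le C(t-s)^{-a}F(t)F_-(t).
\]
Together with the elliptic estimate $\norm{\chi z}_a\le C(\norm{\chi A'q+h_1}_{L^2}+\norm{\chi z}_{L^2})$, this gives
\begin{equation}\label{eq:cacc}
F(s)^2\le C(t-s)^{-2a}F(t)F_-(t).
\end{equation}

\emph{Step 3: iteration.} The Gagliardo--Nirenberg inequality \cite{Nir} states that
\[
\norm{z}_{H^{a-1}(B_t)}\le C\norm{z}_{H^a(B_t)}^\vartheta\norm{z}_{L^1(B_t)}^{1-\vartheta},\qquad\vartheta:=\frac{a-1+n/2}{a+n/2}<1,
\]
uniformly for $t\in[R,2R]$. By Step 1 and \eqref{eq:cacc}, $F(s)\le C(t-s)^{-a}F(t)^\gamma$ with $\gamma:=(1+\vartheta)/2<1$. For $s_j:=(2-2^{-j})R$, this implies $\log F(s_j)\le C(1+j)+\gamma\log F(s_{j+1})$. Therefore
\[
\log F(R)\le C\sum_{j=0}^{N-1}(1+j)\gamma^j+\gamma^N\log F(2R).
\]
Letting $N\to\infty$ bounds $F(R)$ independently of $\alpha$. The claim follows by covering compact subsets of $\Omega_i$ with finitely many such balls.
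\end{proof}

\begin{proposition}[Convergence rate, local]\label{prop:local}
For every open $\omega\Subset\Omega_i$ there is a $C$ such that for all $\alpha>0$ and $\delta\ge0$,
\[
\norm{u_\alpha^\delta-u^\dag}_{L^1(\omega)}\le C\,\eps_i\big(\alpha,\delta+\rho_i(\alpha)\big).
\]
In particular, the error is at most $C(\alpha+\delta^2/\alpha)$ if $K$ is an elliptic solution operator and $1<i<d$.
\end{proposition}
\begin{proof}
Take $\phi\in C_c^\infty(\Omega_i)$ with $\phi=1$ on $\omega$, and let $e:=u_\alpha^\delta-u_i$. For $1<i<d$, \eqref{eq:growth} gives
\[
\frac\mu2\int_\Omega\phi^2|e|\,dx\le\int_\Omega\phi^2(q_\alpha^\delta-u_i)e\,dx\le\norm{\phi(q_\alpha^\delta-u_i)}_a\norm{\phi e}_{-a}.
\]
For $i\in\{1,d\}$, the function $e$ does not change sign, so $\int_\Omega\phi^2|e|\,dx\le\norm{\phi}_a\norm{\phi e}_{-a}$. In both cases we conclude by Lemma~\ref{lem:local}.
\end{proof}

\section{Structure of minimizers}\label{sec:structure}

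We now construct data for which an error of the size allowed by Proposition~\ref{prop:local} occurs at a prescribed location. Since every optimal pair is a minimizer for explicit data, it suffices to construct such pairs. The difficulty is that without \eqref{eq:source}, $u^\dag$ itself belongs to no optimal pair that we could perturb. We therefore first modify the pair for exact data so that it becomes constant on a ball.

\begin{lemma}\label{lem:glue}
For every open ball $B\Subset\Omega_i$ there is a $C$ such that for each $\alpha>0$, some optimal pair $(u,w)$ satisfies
\[
u=K^*w=u_i\ \text{ a.e.\ in }B,\qquad \norm{Ku+\alpha w-y^\dag}_Y\le C\rho_i(\alpha).
\]
\end{lemma}
\begin{proof}
We write $\rho:=\rho_i(\alpha)$ and drop the index $\alpha$ from $u_\alpha^0$, $w_\alpha^0$, $q_\alpha^0$. Fix a ball $B'$ with $B\Subset B'\Subset\Omega_i$.

\emph{Step 1: an almost optimal pair.} Choose $\phi\in C_c^\infty(\Omega_i;[0,1])$ with $\phi=1$ on $B'$, and define
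\[
\hat u:=u^0-\phi^2(u^0-u_i),\qquad \hat w:=w^0-S\big(\phi^2(q^0-u_i)\big).
\]
Then $\hat q:=K^*\hat w=(1-\phi^2)q^0+\phi^2u_i$, and $\hat u=\hat q=u_i$ on $B'$. Since $Ku^0+\alpha w^0=y^\dag$, Lemma~\ref{lem:local}, (A1), and \eqref{eq:dual} give
\begin{equation}\label{eq:hat}
\norm{K\hat u+\alpha\hat w-y^\dag}_Y\le C\rho.
\end{equation}
Consider the Fenchel gap
\[
W(x,p):=g(\hat u(x))+g^*(p)-\hat u(x)p\ge0,
\]
which is convex and $L$-Lipschitz in $p\in\R$. We have $g(u^0)+g^*(q^0)=u^0q^0$ and $g(u_i)+g^*(u_i)=u_i^2$. Convexity of $g$ and $g^*$ thus implies
\[
W(\cdot,\hat q)\le(1-\phi^2)u^0q^0+\phi^2u_i^2-\hat u\hat q=\phi^2(1-\phi^2)(q^0-u_i)(u^0-u_i).
\]
Hence $W(\cdot,\hat q)$ vanishes on $B'$. By \eqref{eq:growth} and Lemma~\ref{lem:local},
\begin{equation}\label{eq:gap}
\int_\Omega W(x,\hat q)\,dx\le\int_\Omega\phi^2(q^0-u_i)(u^0-u_i)\,dx\le C\rho^2/\alpha.
\end{equation}

\emph{Step 2: correction outside $B$.} Choose $\psi\in C^\infty(\R^n;[0,1])$ that vanishes exactly on $\overline B$ and satisfies $1-\psi\in C_c^\infty(B')$. We minimize
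\[
J(w):=\frac\alpha2\norm{w-\hat w}_Y^2+\int_{\Omega\setminus\overline B}\frac{W(x,K^*w)}{\psi}\,dx
\]
over the closed affine subspace of all $w\in Y$ with $K^*w=u_i$ on $B$. The functional is convex, coercive, and lower semicontinuous by Fatou's lemma. The element $\hat w$ is feasible. As $\psi=1$ outside $B'$, \eqref{eq:gap} gives $J(\hat w)\le C\rho^2/\alpha$. So a minimizer $w$ exists, and
\begin{equation}\label{eq:wclose}
\alpha\norm{w-\hat w}_Y\le C\rho.
\end{equation}

By (A1) and (A2), $Tv:=v-S((1-\psi)K^*v)$ defines a bounded linear operator on $Y$, independent of $\alpha$, with $K^*Tv=\psi K^*v$. Thus $w+tTv$ is feasible for all $v\in Y$ and $t\in(0,1]$. Let $q:=K^*w$. Outside $\overline B$ we have $0<t\psi\le1$, so by convexity
\[
\frac{W(x,q+t\psi K^*v)-W(x,q)}{t\psi}\le W(x,q+K^*v)-W(x,q).
\]
Set $\Phi(p):=\int_{\Omega\setminus\overline B}W(x,p(x))\,dx$. Dividing $J(w+tTv)-J(w)\ge0$ by $t$ and letting $t\to0$, we find
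\[
\alpha\dual{w-\hat w,Tv}_Y+\Phi(q+K^*v)-\Phi(q)\ge0\qquad\text{for all }v\in Y.
\]
In other words, $-\alpha T^*(w-\hat w)\in\partial(\Phi\circ K^*)(w)$. Since $\Phi$ is convex and continuous on $L^2(\Omega)$, the chain rule provides an $f\in\partial\Phi(q)$ with
\[
Kf=-\alpha T^*(w-\hat w).
\]
Here $f=0$ on $B$, and $\hat u+f\in\partial g^*(q)$ almost everywhere outside $B$. Put $u:=\hat u+f$. On $B$ we have $u=q=u_i\in\partial g(u_i)$, so $(u,w)$ is an optimal pair. Finally, $\norm{Kf}_Y\le C\rho$ by \eqref{eq:wclose}, and the asserted estimate follows from \eqref{eq:hat} and \eqref{eq:wclose}.
\end{proof}

Inside the ball we can now move $K^*w$ to an endpoint of $\partial g(u_i)$, where $u$ is free to vary. At an intermediate value, both endpoints are available. Errors of opposite signs then largely cancel in the data, which explains the two cases in \eqref{eq:eps}. Below, $\fr$ denotes the fractional part.

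\begin{lemma}\label{lem:pattern}
For every open ball $B\Subset\Omega_i$ there is a $c_B>0$ with the following property. If $\rho_i(\alpha)\le c_B\delta$, $0<\lambda\le\mu$, and $E\subset B$ is measurable, then there are data with $\norm{y^\delta-y^\dag}_Y\le\delta$ and
\[
\big|\{x\in E:|u_\alpha^\delta(x)-u^\dag(x)|\ge\lambda\}\big|\ge c_B\min\Big\{1,\frac{\eps_i(\alpha,\delta)}{\lambda}\Big\}|E|.
\]
\end{lemma}
\begin{proof}
Fix a ball $B'$ with $B\Subset B'\Subset\Omega_i$, and let $(u,w)$ be the pair from Lemma~\ref{lem:glue} for $B'$. Choose $\chi,\tilde\chi\in C_c^\infty(B';[0,1])$ with $\chi=1$ on $B$ and $\tilde\chi=1$ on $\supp\chi$. We use $1$-periodic profiles $\sigma$, $\kappa$ and a frequency $\nu\ge1$, as follows.
\begin{enumerate}[label=(\roman*)]
\item For $1<i<d$, let $\sigma=\one_{[0,1/4]}-\one_{[1/2,3/4]}$ on $[0,1)$. Let $\kappa$ be smooth with values in $[m_{i-1},m_i]$, equal to $m_i$ where $\sigma=1$ and to $m_{i-1}$ where $\sigma=-1$. The frequency is chosen later.
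\item For $i=1$, let $\sigma\equiv1$ and $\kappa\equiv m_1$. For $i=d$, let $\sigma\equiv-1$ and $\kappa\equiv m_{d-1}$. In both cases, $\nu:=1$.
\end{enumerate}
By averaging over $s\in[0,1]$, we find a shift $s$ such that $\sigma(\nu x_1+s)\ne0$ on a subset of $E$ of measure at least $|E|/2$. Set
\[
f(x):=\chi(x)\sigma(\nu x_1+s),\qquad \zeta(x):=\tilde\chi(x)\big(\kappa(\nu x_1+s)-u_i\big).
\]
Then, with $C$ independent of $\nu$ and $s$,
\begin{equation}\label{eq:osc}
\norm{f}_{-a}\le C\nu^{-a},\qquad\norm{\zeta}_a\le C\nu^a.
\end{equation}
This is trivial in case (ii). In case (i) and for integer $a\ge0$, the first bound follows by integrating by parts in $x_1$, because $\sigma$ has mean zero and hence bounded periodic antiderivatives of all orders. The second follows from the Leibniz rule. Interpolation gives both for all $a>0$.

For $\theta\in(0,1]$ and $M\in\N$, let $f_M:=\lambda f\,\one_{\{\fr(Mx_1)<\theta\}}$. The pair $(u+f_M,w+S\zeta)$ is optimal. Indeed, nothing has changed outside $B'$. Inside $B'$, we have $K^*(w+S\zeta)=u_i+\zeta\in\partial g(u_i)$, which settles the points with $f_M=0$. Where $f_M>0$, we have $u_i+\zeta=m_i\in\partial g(u_i+f_M)$, since $f_M\le\mu$. The points with $f_M<0$ are treated in the same way. Hence $u_\alpha^\delta=u+f_M$ is the minimizer for the data
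\[
y^\delta:=K(u+f_M)+\alpha(w+S\zeta).
\]

As $M\to\infty$, the indicator function in $f_M$ converges weakly-$*$ to $\theta$. By compact embedding, $f_M\to\lambda\theta f$ in $H^{-a}(\R^n)$. For large $M$, we therefore have $|f_M|=\lambda$ on a subset of $E$ of measure at least $\theta|E|/4$. Moreover, since $f_M=\tilde\chi f_M$, Lemma~\ref{lem:glue}, (A1), \eqref{eq:dual}, and \eqref{eq:osc} yield for large $M$ that
\[
\norm{y^\delta-y^\dag}_Y\le C_0\big(\rho_i(\alpha)+\alpha\nu^a+\lambda\theta\nu^{-a}\big),
\]
where $C_0\ge1$ is independent of $\alpha,\nu,\lambda,\theta$, and $E$.

Let $c_0:=1/(3C_0)$ and assume that $\rho_i(\alpha)\le c_0\delta$, so that also $\alpha\le c_0\delta$. In case (i), choose $\nu^a:=c_0\delta/\alpha\ge1$. In both cases, choose $\theta:=\min\{1,c_0\delta\nu^a/\lambda\}$. Each of the three terms is then at most $c_0\delta$, whence $\norm{y^\delta-y^\dag}_Y\le\delta$. As $\theta\ge c_0^2\min\{1,\eps_i(\alpha,\delta)/\lambda\}$, the lemma holds with $c_B:=c_0^2/4$.
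\end{proof}

Taking $E=B\subset\omega$ and $\lambda=\mu$ shows that Proposition~\ref{prop:local} is sharp. If $\rho_i(\alpha)\le c_B\delta$ and $\eps_i(\alpha,\delta)\le1$, the worst-case error in $L^1(\omega)$ lies between two constant multiples of $\eps_i(\alpha,\delta)$.

\section{Pointwise convergence}\label{sec:pointwise}

Let $\delta_k>0$ and $\alpha_k>0$ for $k\in\N$. We call a sequence of data \emph{admissible} if its $k$th element lies within distance $\delta_k$ of $y^\dag$, and we write $u^k:=u_{\alpha_k}^{\delta_k}$ for the corresponding minimizers. We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $K$ be smoothing of order $a>0$, let $u^\dag\in U$, and let $\Omega_i\ne\emptyset$. With $\eps_i$ and $\rho_i$ from \eqref{eq:eps} and \eqref{eq:rho}, and for any $\lambda_k\in(0,\mu]$, set
\[
\Sigma:=\sum_{k\in\N}\frac{\eps_i(\alpha_k,\delta_k)}{\lambda_k}.
\]
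\begin{enumerate}[label=(\roman*)]
\item If $\rho_i(\alpha_k)=O(\delta_k)$ and $\Sigma<\infty$, then for all admissible data,
\[
|u^k(x)-u^\dag(x)|=o(\lambda_k)\qquad\text{for almost every }x\in\Omega_i.
\]
\item If $\rho_i(\alpha_k)=o(\delta_k)$ and $\Sigma=\infty$, then there are admissible data such that for almost every $x\in\Omega_i$,
\[
|u^k(x)-u^\dag(x)|\ge\lambda_k\qquad\text{for infinitely many }k.
\]
For the same conclusion on a fixed ball $B\Subset\Omega_i$, it suffices that $\Sigma=\infty$ and $\rho_i(\alpha_k)\le c_B\delta_k$ for all large $k$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) For every open $\omega\Subset\Omega_i$, monotone convergence and Proposition~\ref{prop:local} give
\[
\int_\omega\sum_k\frac{|u^k-u^\dag|}{\lambda_k}\,dx\le C\Sigma<\infty.
\]
So the terms of the series tend to zero almost everywhere in $\omega$. Countably many such sets exhaust $\Omega_i$.

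(ii) Put $t_k:=\min\{1,\eps_i(\alpha_k,\delta_k)/\lambda_k\}$, so that $\sum_kt_k=\infty$. Fix a ball $B\Subset\Omega_i$ and an index $N$ such that $\rho_i(\alpha_k)\le c_B\delta_k$ for all $k\ge N$. Starting from $E_N:=B$, choose the $k$th data by Lemma~\ref{lem:pattern} with $E=E_k$ and $\lambda=\lambda_k$, and set
\[
E_{k+1}:=\{x\in E_k:|u^k(x)-u^\dag(x)|<\lambda_k\}.
\]
Then $|E_{k+1}|\le(1-c_Bt_k)|E_k|$, and so $|E_k|\to0$. Thus, for any $\eta>0$, we can choose data on a finite block of indices, starting as late as we wish, such that every $x\in B$ outside a set of measure $\eta$ satisfies $|u^k(x)-u^\dag(x)|\ge\lambda_k$ for some $k$ in the block.

Now cover $\Omega_i$ by countably many balls compactly contained in it, and list them as $B_1,B_2,\dots$ so that each occurs infinitely often. Apply the construction to $B_j$ with $\eta=2^{-j}$ on successive disjoint blocks, and use exact data at all other indices. By the Borel--Cantelli lemma, almost every $x$ lies in only finitely many of the exceptional sets. This proves the claim. For a single ball, take $B_j=B$ for all $j$.
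\end{proof}

The hypotheses on $\rho_i$ can be verified for the usual parameter choice rules. Let $\delta_k\to0$.
\begin{enumerate}[label=(\alph*)]
\item Suppose that $K$ is an elliptic solution operator and $1<i<d$, or that \eqref{eq:source} holds. Then $\alpha\le\rho_i(\alpha)\le C\alpha$, and the hypotheses read $\alpha_k=O(\delta_k)$ and $\alpha_k=o(\delta_k)$.
\item In the setting of Proposition~\ref{prop:bv}, we have $\rho_i(\alpha)\le C\alpha^{(2a+1)/(4a)}$ for $\alpha\le1$ and all $i$. The hypotheses hold if $\alpha_k$ is $O(\delta_k^{4a/(2a+1)})$ or $o(\delta_k^{4a/(2a+1)})$, respectively.
\item The discrepancy principle \eqref{eq:morozov} implies $\rho_i(\alpha_k)=O(\delta_k)$ for every $u^\dag\in U$ and all $i$. Indeed, $r(\alpha_k)\le(\tau+1)\delta_k$ by Proposition~\ref{prop:stab}. Suppose that $\delta_k/\alpha_k\to0$ along a subsequence. Then $q_{\alpha_k}^{\delta_k}\to0$ strongly, while $u^k\rightharpoonup u^\dag$ because $Ku^k\to y^\dag$ and $K$ is injective. Hence $0\in\partial\calG(u^\dag)$, so $w_\alpha^0=0$ for all $\alpha$. Proposition~\ref{prop:stab} now bounds the residual by $\delta_k$, contradicting \eqref{eq:morozov}.
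\end{enumerate}
For the a priori rule of \cite{CD}, we obtain the following.

\begin{corollary}\label{cor:linear}
Let $\Omega_i\neq\emptyset$. Suppose that $K$ is an elliptic solution operator and $1<i<d$, or that \eqref{eq:source} holds. If $\alpha_k=c\delta_k$ with $c>0$, then for all admissible data:
\begin{enumerate}[label=(\roman*)]
\item $\norm{u^k-u^\dag}_{L^1(\omega)}\le C_\omega\delta_k$ for every open $\omega\Subset\Omega_i$;
\item if $\sum_k\delta_k<\infty$, then $u^k\to u^\dag$ almost everywhere in $\Omega_i$;
\item if $\delta_k=2^{-k}$ and $\beta>1$, then $|u^k-u^\dag|=o(\delta_k|\log\delta_k|^\beta)$ almost everywhere in $\Omega_i$.
\end{enumerate}
If $c$ is sufficiently small, then the conclusion of (ii) fails for suitable data whenever $\sum_k\delta_k=\infty$, and that of (iii) fails for suitable data if $\beta=1$.
\end{corollary}
\begin{proof}
Use (a), Proposition~\ref{prop:local}, and Theorem~\ref{thm:main} with $\lambda_k=\mu$ and with $\lambda_k=\min\{\mu,2^{-k}k^\beta\}$. For the last assertion, fix a ball $B\Subset\Omega_i$ and take $c$ so small that $\rho_i(c\delta)\le c_B\delta$ for all $\delta>0$.
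\end{proof}

Every value of $u^\dag$ becomes intermediate if one adds a smaller and a larger number to the list of admissible values. With this choice of penalty, the corollary applies on all phases of an elliptic inverse source problem, with arbitrary jumps between them.

Pointwise convergence also means that the material at $x$ is identified after finitely many steps, by rounding $u^k(x)$ to the nearest $u_j$. If $\rho_i(\alpha_k)=O(\delta_k)$, Markov's inequality and Proposition~\ref{prop:local} bound the measure of the set of points in $\omega\Subset\Omega_i$ that are misidentified for some $k\ge N$ by $C\sum_{k\ge N}\eps_i(\alpha_k,\delta_k)$.

Finally, the proof of Theorem~\ref{thm:main}\,(i) can be run with Proposition~\ref{prop:strong} instead. For any injective $K$ and any $u^\dag\in U$, this gives the rate $o(\lambda_k)$ almost everywhere in $\Omega$, provided that $\sum_k(\delta_k^2/\alpha_k+b(\alpha_k))/\lambda_k<\infty$.

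\section{Examples}\label{sec:examples}

The first example shows that $\alpha_k\to0$ and $\delta_k^2/\alpha_k\to0$ do not imply pointwise convergence of a weakly convergent sequence. It uses the first test problem of \cite{CD} and satisfies both parameter choice rules considered there.

\begin{example}\label{ex:poisson}
Let $\Omega=(0,1)^2$, let $K=(-\Delta)^{-1}$ with Dirichlet conditions, and let $(u_1,u_2,u_3)=(0,0.1,0.15)$. For discs $D_2\Subset D_1\Subset\Omega$, let $u^\dag=0.1\cdot\one_{D_1}+0.05\cdot\one_{D_2}$. Choose $\chi_1\in C_c^\infty(\Omega;[0,1])$ and $\chi_2\in C_c^\infty(D_1;[0,1])$ with $\chi_j=1$ on $D_j$. Put $w:=-\Delta(m_1\chi_1+(m_2-m_1)\chi_2)$, which satisfies \eqref{eq:source}. Take sets $E_k\subset D_2$ with $0<|E_k|\to0$ that cover each point of $D_2$ infinitely often, and let
\[
u^k:=u^\dag-0.05\cdot\one_{E_k}\in U,\qquad\alpha_k:=M|E_k|,\qquad y^k:=Ku^k+\alpha_kw.
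\]
Since $K^*w=m_2$ on $D_2$, each $(u^k,w)$ is an optimal pair. As $K$ is bounded from $L^1(\Omega)$ to $L^2(\Omega)$,
\[
\norm{y^k-y^\dag}_Y^2\le|E_k|^2\big(M^2\norm{w}_Y^2-0.1\,m_2M+C\big).
\]
Fix $M$ with $0.1\,m_2M>C$. Then there is a $\vartheta\in[1/\tau,1)$ such that the data are admissible for $\delta_k:=\vartheta\alpha_k\norm{w}_Y$. Both $\alpha_k=c\delta_k$ and \eqref{eq:morozov} hold, and $u^k\to u^\dag$ in $L^2(\Omega)$. Yet $u^k(x)\to u^\dag(x)$ holds at no point of $D_2$.
\end{example}

The next example shows that $o(\delta_k)$ cannot be replaced by $O(\delta_k)$ in Theorem~\ref{thm:main}\,(ii). It is the simplest case of exact recovery at low noise, which is familiar from sparse regularization \cite{LST,DP}.

\begin{example}\label{ex:exact}
Let $K$ be as in Example~\ref{ex:poisson}, and suppose that $u^\dag\equiv u_i=0$. Then $\norm{K^*y^\delta}_{L^\infty}\le C\delta$. If $\alpha=c\delta$ with $c\ge2C/\mu$, the pair $(0,y^\delta/\alpha)$ is optimal. Hence $u_\alpha^\delta=u^\dag$ for all data.
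\end{example}

At the extreme values $u_1$ and $u_d$, the term $r(\alpha)$ in \eqref{eq:rho} cannot be omitted from Proposition~\ref{prop:local}, even for elliptic solution operators.

\begin{example}
Let $\Omega=(0,7)$, let $K=A^{-1}$ for $Ay=y''+y$ with Dirichlet conditions, and let $(u_1,u_2)=(0,1)$ and $u^\dag\equiv1$. We claim that for some $\omega\Subset\Omega$,
\[
\limsup_{\alpha\to0}\alpha^{-2/3}\norm{u_\alpha^0-u^\dag}_{L^1(\omega)}>0.
\]
The relations $\alpha w_\alpha^0+K(u_\alpha^0-1)=0$ and $u_\alpha^0\in\partial g^*(q_\alpha^0)$ say that $w_\alpha^0$ minimizes
\[
\frac\alpha2\norm{w}_{L^2}^2+\int_0^7\max\{\tfrac12-K^*w,0\}\,dx.
\]
The choice $K^*w=\alpha^{-1/3}\sin(\pi x/7)$ shows that the minimum is at most $C\alpha^{1/3}$. Hence $r(\alpha)\le C\alpha^{2/3}$, and $p_\alpha:=\alpha^{1/3}q_\alpha^0$ is bounded in $H^2\cap H_0^1$. Along a sequence $\alpha\to0$, it converges in $C^1[0,7]$ to some $p$, and $p\ge0$ by the bound on the integral. Moreover, $p\ne0$. Otherwise, for every $N$ we would eventually have $q_\alpha^0\le1/4$ on $(0,N\alpha^{1/3})$, and the minimum would be at least $N\alpha^{1/3}/4$.

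Now $u_\alpha^0-u^\dag=-\alpha^{2/3}A^2p_\alpha$ in the sense of distributions. If the claim were false, then $A^2p=0$, so $p=(c_1+c_2x)\cos x+(c_3+c_4x)\sin x$. Such functions satisfy $p(x)+2p(x+\pi)+p(x+2\pi)=0$. Since $p\ge0$ and $7>2\pi$, this forces $p=0$ on an interval and hence everywhere, a contradiction.
\end{example}

Lastly, outside the sets $\Omega_i$, no condition on $\alpha_k$ and $\delta_k$ alone can guarantee pointwise convergence.

\begin{example}
Let $K$ be compact and injective, and let $(u_1,u_2)=(-1,1)$. Then $g$ is constant on $[-1,1]$, so every $v\in U$ is the minimizer for the data $Kv$ and any $\alpha$. Given arbitrary $\delta_k>0$, we construct successive blocks $I_j$ of $N_j\ge2$ indices and functions $v_j\in U$, starting from $v_0\equiv1$. Choose $N_j$ so large that
\[
2(1+\norm{K})\sqrt{|\Omega|/N_j}\le2^{-j}\min\big(\{1\}\cup\{\delta_k:k\in I_1\cup\dots\cup I_{j-1}\}\big).
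\]
For $1\le l\le N_j$, change the sign of $v_{j-1}$ on the set where $l-1\le N_j\fr(Mx_1)<l$. The resulting $N_j$ functions have a common weak limit as $M\to\infty$. For large $M$, their images under $K$ thus differ by at most $\frac12\min_{k\in I_j}\delta_k$. Call these functions $u^k$, $k\in I_j$, and let $v_j$ be one for which the modified set has measure at most $|\Omega|/N_j$.

By the choice of $N_j$, the $v_j$ converge in $L^2(\Omega)$ to some $u^\dag\in U$, and $\norm{K(u^k-u^\dag)}_Y\le\delta_k$ for all $k$. So the $u^k$ are minimizers for admissible data. At every point, both signs occur in each block, and therefore $u^k(x)$ converges nowhere.
\end{example}

\section{Conclusion}

For finitely smoothing operators, multi-bang regularization has strong and pointwise convergence rates without source or active set conditions. When the noise dominates the bias, one series decides which pointwise rates hold in the interior of each phase. For elliptic inverse source problems, the local $L^1$ rate at intermediate values is linear in the noise level, regardless of the interfaces.

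Some questions remain. Our lower bounds concern worst-case noise, and random noise may allow weaker summability conditions. When $\rho_i(\alpha_k)/\delta_k$ is not small, we have only sufficient conditions; Example~\ref{ex:exact} shows that the series need not decide convergence there. It would also be useful to know whether the first case of \eqref{eq:rho} extends to nonlocal operators such as the Radon transform, and to nonlinear coefficient problems.

\end{document}
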